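\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the approximation scheme for early work on identical machines with capacities and a common due date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider jobs with a common due date on identical parallel machines, each of which may receive at most $N$ jobs. Both $N$ and the number of machines belong to the input. Gy\"orgyi and Kis proved that the {\em early work}, the amount of processing done by the due date, can be maximized by a polynomial time approximation scheme. We give a short, self-contained proof of their theorem. After the big jobs have been guessed, each machine takes a window of consecutive jobs from the sorted list of small jobs, and one prefix of this list certifies that the result is nearly optimal. The proof needs no linear or integer programming and no separate treatment of instances with a small optimum. Their schemes for the late work, shifted by a fixed positive multiple of the total processing time, and for the corresponding resource leveling problems with unit time jobs follow at once. One more rounding step makes all four schemes efficient.
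\end{abstract}

\section{Introduction}\label{sec:intro}

The late work criterion goes back to \citet{blazewicz1984} and is surveyed by \citet{sterna2011}. It charges a schedule for the processing that takes place after the due date. Its complement, the early work, rewards the processing that takes place before it. The two criteria have the same optimal schedules, but only the second can be approximated in the usual sense, because it is NP-hard to tell whether the optimal late work is zero \citep{chen2016late}.

\citet{gyorgyi2020} found a polynomial time approximation scheme for the early work on identical machines with a common due date, even when the number of jobs per machine is bounded. This bound is what lets them apply the scheme to resource leveling. It is also responsible for most of the length of their proof, for two reasons.
\begin{enumerate}[i)]
\item A small job consumes both time and a place on its machine, so the usual greedy filling fails. They assign the small jobs by rounding a basic solution of a linear program.
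\item The rounding error is proportional to $md$, where $m$ is the number of machines and $d$ is the due date, and the optimum may be far below $md$. They cover such instances by a second algorithm with its own analysis.
\end{enumerate}
In this paper a single greedy rule removes both difficulties. It respects the capacities by construction, and it loses work only on machines that are almost full, so its error is relative to the optimum.

\subsection{Problem formulations and terminology}

An instance consists of a set $\J$ of $n$ jobs with integer processing times $p_j\geq 0$, an integer due date $d\geq 0$, a number $m$ of identical machines, and a {\em capacity\/} $N$ with $mN\geq n$. For $J\subseteq\J$ we write $p(J):=\sum_{j\in J}p_j$, and $p_{sum}:=p(\J)$. Each machine runs its jobs from time $0$ without preemption or idle time, and their order will not matter. Thus a {\em schedule\/} is a partition $S=(J_1,\ldots,J_m)$ of $\J$ into possibly empty sets of at most $N$ jobs. The {\em load\/} of machine $i$ is $p(J_i)$. The {\em early work\/} and the {\em late work\/} of $S$ are
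\begin{equation}\label{eq:XY}
X(S):=\sum_{i=1}^m\min\{d,p(J_i)\}
\qquad\text{and}\qquad
Y(S):=p_{sum}-X(S).
\end{equation}
In the notation of \citet{graham1979}, maximizing $X$ is the problem $P|d_j=d,n_i\leq N|X$. Its optimum value is denoted by $OPT$.

In the {\em resource leveling problem}, $n$ unit time jobs must be started at times in $\{0,\ldots,C-1\}$ on $m'$ identical machines, where $m'C\geq n$. While it runs, job $j$ uses $a_j\geq 0$ units of a resource, and a limit $L\geq 0$ is given. All data are integers. If $u_t$ is the total usage of the jobs started at time $t$, then the usage below the limit is $\tilde X:=\sum_t\min\{L,u_t\}$. The usage above the limit is $\tilde Y:=a_{sum}-\tilde X$, where $a_{sum}:=\sum_j a_j$.

A {\em polynomial time approximation scheme (PTAS)\/} computes, for every fixed $\delta>0$ and in polynomial time, a solution of value at least $1-\delta$ times the maximum, or at most $1+\delta$ times the minimum. It is {\em efficient (an EPTAS)\/} if its running time is bounded by a function of $\delta$ times a polynomial in the input size that does not depend on $\delta$.

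\subsection{Previous work}

Without capacities the problem is well understood. \citet{sterna2017} give a PTAS for two machines, and \citet{chen2020} give a fully polynomial scheme for any fixed number of machines. When $m$ is part of the input, an EPTAS follows from the general load balancing result of \citet{alon1998}, and \citet{li2020} gives a direct one. Li replaces the small jobs by pieces of equal length, reduces to the case $OPT\geq md/2$, and solves an integer program of fixed dimension. The first two steps disregard the number of jobs on a machine. For simple heuristics and the online problem, see \citet{palma2026}.

With capacities, the only earlier proof that we know is that of \citet{gyorgyi2020}. Our descriptions and theorem numbers refer to its arXiv version. For the makespan objective with capacities, an EPTAS is due to \citet{chen2016cap}.

Several of our ingredients are borrowed. Separating small jobs from big ones, and grouping the big ones into boundedly many types, is the classical method of \citet{hochbaum1987}. The enumeration of layouts, the passage from early to late work, and the correspondence with resource leveling all appear in \citet{gyorgyi2020}. A window of bounded cardinality sliding along a sorted list of jobs is used by \citet{kling2017} for scheduling with a sharable resource. What we add is the window rule for the early work objective and its analysis, Lemma~\ref{lem:window}.

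\subsection{Results of the paper}

We give new proofs of the following two statements, which are Theorems 3 and 4 of \citet{gyorgyi2020}. In both, $m$ and $N$ are part of the input, and the choice $N=n$ gives the problem without capacities.

\begin{theorem}\label{thm:early}
The problem $P|d_j=d,n_i\leq N|X$ admits a PTAS.
\end{theorem}

\begin{theorem}\label{thm:late}
For every fixed $c>0$, the problem $P|d_j=d,n_i\leq N|c\cdot p_{sum}+Y$ admits a PTAS.
\end{theorem}

As in their paper, the results carry over to resource leveling, where $a_{sum}$ takes the role of $p_{sum}$.

\begin{corollary}\label{cor:level}
Resource leveling with unit time jobs admits a PTAS for maximizing $\tilde X$ and, for every fixed $c>0$, a PTAS for minimizing $c\cdot a_{sum}+\tilde Y$.
\end{corollary}

The new proof also yields a stronger conclusion, which we have not found in the literature for machines with capacities.

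\begin{theorem}\label{thm:eptas}
Each of the four problems in Theorems~\ref{thm:early} and~\ref{thm:late} and Corollary~\ref{cor:level} admits an EPTAS.
\end{theorem}

Section~\ref{sec:level} derives Corollary~\ref{cor:level} from the first two theorems. Section~\ref{sec:early} contains the whole proof of Theorem~\ref{thm:early}. Theorems~\ref{thm:late} and~\ref{thm:eptas} are proved in Sections~\ref{sec:late} and~\ref{sec:eptas}. None of the proofs relies on an outside result.

\section{Resource leveling as an early work problem}\label{sec:level}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
The values $\tilde X$ and $\tilde Y$ depend only on the starting times, and a choice of starting times is feasible exactly when at most $m'$ jobs share each of them. Regard each starting time as a machine, and put $m:=C$, $N:=m'$, $d:=L$ and $p_j:=a_j$. The feasible choices become the schedules of an early work instance, with $\tilde X=X$, $\tilde Y=Y$ and $a_{sum}=p_{sum}$. Now apply Theorems~\ref{thm:early} and~\ref{thm:late}.
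\end{proof}

\section{A PTAS for $P|d_j=d,n_i\leq N|X$}\label{sec:early}

If $d=0$, every schedule is optimal, and if $m\geq n$, it is optimal to give every job its own machine. So let $d>0$ and $m<n$. We may also assume $N\leq n$. Finally, we may assume $p_j\leq d$ for all $j$, since shortening a longer job to $d$ does not change $X$.

A {\em packing\/} is a tuple $(J_1,\ldots,J_m)$ of disjoint sets of at most $N$ jobs each, not necessarily covering $\J$. Its early work is defined as in~(\ref{eq:XY}). Because $mN\geq n$, the jobs left out can be put into free places, and this does not decrease $X$. It therefore suffices to find a good packing.

Fix an integer $k\geq 2$ and let $\eps:=1/k$. A job is {\em small\/} if $p_j\leq\eps d$, and {\em big\/} otherwise.

\subsection{Scheduling the small jobs}

Suppose that a packing of big jobs has been chosen. The following algorithm adds small jobs to it.

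\medskip
\noindent\textbf{Algorithm W}

\noindent Input: a packing $(B_1,\ldots,B_m)$ containing only big jobs.
\begin{enumerate}
\item List the small jobs in non-increasing order of processing time, and append $mN$ dummy jobs of length $0$.
\item For $i=1,\ldots,m$, let $r_i:=N-|B_i|$, and call any $r_i$ consecutive jobs of the current list a {\em window}. Let $W_i$ be the first window with $p(B_i)+p(W_i)\leq d$, or the last window if there is no such window. Delete $W_i$ from the list and close the gap.
\item Return $S_W:=(B_1\cup W_1,\ldots,B_m\cup W_m)$, with the dummy jobs removed.
\end{enumerate}

The dummy jobs ensure that a window always exists. If $r_i=0$, the only window is the empty set. Clearly $S_W$ is a packing. Figure~\ref{fig:window} shows an example.

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccccc|cccccc}
 & \multicolumn{5}{c|}{$Q$} & \multicolumn{6}{c}{}\\
\hline
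processing time & 5&5&4&4&3 & 2&1&1&0&0&$\cdots$\\
machine         & 3&3&1&1&3 & 2&2&4&4&--&$\cdots$
\end{tabular}
\caption{Algorithm W for $d=20$, $\eps=1/4$ and $N=3$. Machines $1$, $2$ and $4$ start with one big job each, of lengths $12$, $17$ and $18$, and machine $3$ starts empty. The final loads are $20,20,13,19$. In the proof of Lemma~\ref{lem:window}, only machine $3$ is light, and $U=\{1,3\}$.}\label{fig:window}
\end{figure}

\begin{lemma}\label{lem:window}
Let $S=(B_1\cup R_1,\ldots,B_m\cup R_m)$ be any packing in which the sets $R_i$ consist of small jobs. Then $X(S_W)\geq(1-\eps)X(S)$.
\end{lemma}

\begin{proof}
Let $\ell_i:=p(B_i)+p(W_i)$, and call machine $i$ {\em light\/} if $\ell_i<(1-\eps)d$. A light machine takes its first window. Indeed, if $W_i$ is not the first window, then the window one position earlier gave a load above $d$. That window has just one job outside $W_i$, so $\ell_i>d-\eps d$.

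Let $Q$ be the shortest prefix of the initial list that contains $W_i$ for every light machine $i$. Let $U$ be the set of machines $i$ such that $i$ is light or $W_i$ meets $Q$. We claim that
\begin{equation}\label{eq:cut}
\bigcup_{i\in U}W_i=Q,\qquad\text{and}\qquad \ell_i\leq d\ \text{ for all } i\in U.
\end{equation}
This is clear if $Q=\emptyset$. Otherwise the last job $q$ of $Q$ belongs to $W_h$ for a light machine $h$. Since $h$ takes its first window, no job of $Q$ remains on the list after its turn. Hence $Q$ is covered by the sets $W_i$ with $i\in U$ and $i\leq h$. It remains to check that $W_i\subseteq Q$ and $\ell_i\leq d$ for each $i\in U$. For a light machine both hold by definition. If $i\in U$ is not light, then $W_i$ meets $Q$ and $i<h$. At the turn of machine $i$, job $q$ is still on the list and is not taken, while some job before $q$ is taken. As $W_i$ is consecutive, it lies entirely before $q$, so $W_i\subseteq Q$. Moreover, $W_i$ is not the last window, so $\ell_i\leq d$. This proves~(\ref{eq:cut}).

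By~(\ref{eq:cut}), $Q$ consists of the $\sum_{i\in U}r_i$ longest jobs of the initial list. Since $|R_i|\leq r_i$, we get
\[
\sum_{i\in U}p(R_i)\leq p(Q)=\sum_{i\in U}p(W_i).
\]
Bounding the early work of a machine of $S$ by its load if it is in $U$, and by $d$ otherwise, we obtain
\[
X(S)\leq\sum_{i\in U}\ell_i+(m-|U|)\,d.
\]
In $S_W$, the machines in $U$ have no late work by~(\ref{eq:cut}), and the other machines are not light. Therefore
\[
X(S_W)\geq\sum_{i\in U}\ell_i+(m-|U|)(1-\eps)\,d\geq(1-\eps)X(S).\qedhere
\]
\end{proof}

\subsection{Guessing the big jobs}

The {\em type\/} of a big job $j$ is $\lfloor k^2p_j/d\rfloor\in\{k,\ldots,k^2\}$. If $j$ and $j'$ have the same type, then
\begin{equation}\label{eq:type}
p_{j'}>p_j-\eps^2d>(1-\eps)p_j.
\end{equation}
A {\em pattern\/} is a non-empty multiset of at most $\min\{k,N\}$ types. It can be written as $k$ entries, each a type or a blank, so the number $K$ of patterns is at most $k^{2k}$.

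Consider a packing with at most $k$ big jobs per machine. Its {\em layout\/} is the vector in $\{0,\ldots,m\}^K$ that counts, for each pattern, the machines whose big jobs form that pattern. A vector is {\em feasible\/} if it asks for at most $m$ machines and, for each type, for no more jobs than exist. The layout of a packing is feasible. Conversely, a feasible vector is realized by giving its patterns to distinct machines and filling them with arbitrary distinct jobs of the required types.

\medskip
\noindent\textbf{Algorithm A}
\begin{enumerate}
\item For each feasible vector in $\{0,\ldots,m\}^K$, build one packing of big jobs with this layout, and run Algorithm W on it.
\item Take the best packing found, and put the remaining jobs into free places.
\end{enumerate}

\begin{lemma}\label{lem:layout}
Let $S=(J_1,\ldots,J_m)$ be a packing with at most $k$ big jobs per machine. For the layout of $S$, Algorithm A finds a packing $S_W$ with $X(S_W)\geq(1-\eps)^2X(S)$.
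\end{lemma}

\begin{proof}
Let $(B_1,\ldots,B_m)$ be the packing built for this layout. Renumber the machines of $S$ so that $B_i$ and the big jobs of $J_i$ have the same multiset of types for each $i$. Let $R_i$ be the set of small jobs in $J_i$. Then $S':=(B_1\cup R_1,\ldots,B_m\cup R_m)$ is a packing, and $p(B_i\cup R_i)\geq(1-\eps)p(J_i)$ by~(\ref{eq:type}). Hence $X(S')\geq(1-\eps)X(S)$, and Lemma~\ref{lem:window} applied to $S'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
Any $k$ big jobs have total length above $d$. Thus we may discard all but $k$ big jobs from any machine of an optimal schedule without changing $X$. By Lemma~\ref{lem:layout}, Algorithm A returns a schedule with early work at least $(1-\eps)^2\,OPT$. This is at least $(1-\delta)\,OPT$ if $k\geq 2/\delta$.

The list in Algorithm W has $n+mN=O(n^2)$ entries, and each machine scans it once with a running sum. So Algorithm W uses $O(n^3)$ arithmetic operations. It is called at most $(m+1)^K$ times, which is polynomial for fixed $k$.
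\end{proof}

\section{A PTAS for $P|d_j=d,n_i\leq N|c\cdot p_{sum}+Y$}\label{sec:late}

No change to the algorithm is needed. In this section $p_{sum}$ and $Y$ refer to the original, unshortened processing times.

\begin{proof}[Proof of Theorem~\ref{thm:late}]
By~(\ref{eq:XY}), a schedule $S^*$ that maximizes $X$ also minimizes $Y$. Use Theorem~\ref{thm:early} to find a schedule $S$ with $X(S)\geq(1-c\delta)X(S^*)$. Then
\[
Y(S)-Y(S^*)=X(S^*)-X(S)\leq c\delta\,X(S^*)\leq\delta\cdot c\,p_{sum},
\]
and hence $c\,p_{sum}+Y(S)\leq(1+\delta)\bigl(c\,p_{sum}+Y(S^*)\bigr)$.
\end{proof}

\section{An efficient scheme}\label{sec:eptas}

We keep the assumptions and notation of Section~\ref{sec:early}, and apply the standard device of rounding the entries of the guessed vector geometrically.

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
The reductions in Sections~\ref{sec:level} and~\ref{sec:late} preserve efficiency, so it suffices to treat the early work. Let
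\[
T:=\{0\}\cup\bigl\{\lceil(1+\eps)^s\rceil : s\in\mathbb{Z}_{\geq0},\ (1+\eps)^s\leq m\bigr\},
\]
and let Algorithm A try only the feasible vectors in $T^K$.

Take an optimal packing with at most $k$ big jobs per machine. Suppose a pattern occurs on $t\geq1$ of its machines. Let $s$ be the largest integer with $(1+\eps)^s\leq t$. Then $t':=\lceil(1+\eps)^s\rceil$ belongs to $T$, and $(1-\eps)t\leq t'\leq t$. Among these $t$ machines, keep the $t'$ with the largest early work and empty the others. Doing this for every pattern gives a packing with layout in $T^K$ and early work at least $(1-\eps)\,OPT$. By Lemma~\ref{lem:layout}, the restricted algorithm achieves at least $(1-\eps)^3\,OPT$. This is at least $(1-\delta)\,OPT$ if $k\geq3/\delta$.

Since $(1+\eps)^k\geq2$, we have $|T|\leq 2+k\log_2m\leq 2k(1+\ln m)$. The inequality $x^K\leq K!\,e^x$ with $x=1+\ln m$ gives
\[
|T|^K\leq(2k)^K\,K!\,e\,m.
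\]
As $m<n$ and $K\leq k^{2k}$, the algorithm uses at most $f(k)\,n^4$ arithmetic operations, for a function $f$ of $k$ alone.
\end{proof}

\section{Final remark}

Algorithm W and Lemma~\ref{lem:window} do not use the equality of the capacities. They remain valid with $r_i:=N_i-|B_i|$ and $\sum_iN_i$ dummy jobs when machine $i$ has its own capacity $N_i$. Equal capacities are needed in Lemma~\ref{lem:layout}, where the machines are renumbered. Can the big jobs be guessed as simply when the capacities differ? The guessing is also the only expensive step, and it would be useful to reduce its cost while keeping the proof elementary.

\end{document}
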